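# SOLVABILITY OF VECTOR KY FAN INEQUALITIES UNDER COERCIVITY WITH A MOVING CENTRE: THE CRITICAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract** The coercivity conditions of Yu and Peng for vector Ky Fan inequalities refer to balls about one given centre. For weakly continuous operators in infinite dimensions one centre is not enough. This paper determines how much growth can be allowed when the centre is free to move. The feasible set is a closed convex subset of a Hilbert space which contains $0$ and has a weakly sequentially continuous projection. The function $\phi(x,y)$ is cone convex in $y$ and weakly cone upper semicontinuous under parallel displacement. Let $a\ge 0$ be convex, with $a(0)=0$ and $a(t)/t\to\infty$. A solution exists if $\phi(x,0)$ is bounded above by $o(a(R^2))$ on the ball of radius $R$, and coercivity holds at each distant $x$ for all centres $\hat x$ with $\|\hat x\|^2<t-a(t)^2/\int_0^t(a')^2$, where $t=\|x\|^2$. For every such $a$ the result fails in $\ell^2$ with $O$ in place of $o$. The assumption on the projection is also necessary. As an application, the acute angle theorem for weakly continuous operators is extended to obtuse angles, with the exact growth exponent.

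**Keywords** Coercivity, critical growth, solvability, vector Ky Fan inequalities, vector variational inequality, weakly continuous operator.

## 1 Introduction and Preliminaries

Fan's inequality [1] and its vector versions (see [2]) give solutions of equilibrium problems on compact convex sets. On unbounded sets, compactness is replaced by coercivity. Among the weakest conditions in use are those which exclude an exceptional family of elements. They were developed in finite dimensions by Isac, Bulavski, and Kalashnikov [3] and by Han, Huang, and Fang [4], and in infinite dimensions, under compactness or generalized monotonicity assumptions, in [5, 6]. Yu and Peng [7] carried them over to vector Ky Fan inequalities in reflexive Banach spaces. They fix a centre $\hat x$ and require that every distant point $x$ can be improved upon within the ball about $\hat x$ whose boundary passes through $x$.

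Their proofs need $x\mapsto\phi(x,y)$ to be cone upper semicontinuous in the weak topology. For $\phi(x,y)=(Ux,y-x)$ this can fail even when $U$ is a bounded linear operator. Weakly continuous operators have an existence theory of their own. However, it rests on the acute angle condition $(Ux,x)\ge0$ (see [8, 9]), and it does not extend to arbitrary convex sets (see [10, 11]). Example 1.4 below shows that the condition of [7] is not sufficient for these operators, even on the whole space.

In [7] any single centre will do. We ask what is gained by imposing the condition for many centres at once: *how far must the centre be allowed to move in order to guarantee a solution?* We answer this in Hilbert spaces, for the functions of Definition 1.1 and for feasible sets with a weakly continuous projection. The answer depends on the growth of $\phi(x,0)$. For growth $o(\|x\|^q)$ with $q>2$, the centres with
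$$\|\hat x\|<\Big(1-\frac2q\Big)\|x\|$$
suffice, and in $\ell^2$ no smaller factor does. Theorems 2.1 and 3.1 give a matching existence theorem and counterexample for every superquadratic growth rate that is convex in $\|x\|^2$. Theorem 3.2 shows that the class of feasible sets cannot be enlarged. We know of no earlier result that identifies these thresholds.

Throughout, $E$ is a real Hilbert space with inner product $(\cdot,\cdot)$, and $X\subset E$ is closed and convex with $0\in X$. We write $P$ for the metric projection onto $X$ and $d$ for the distance to $X$. A map is called *weakly continuous* if $x_n\rightharpoonup x$ implies weak convergence of the images to the image of $x$. Such a map on $X$ is bounded on bounded sets.

Let $H\neq\{0\}$ be a Hausdorff topological vector space and $C\subset H$ a closed, convex, pointed cone with an interior point $e$. The function
$$\xi(z)=\min\{t\in\mathbb R: z\in te-C\}$$
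is continuous, sublinear, and nondecreasing for the order given by $C$. Moreover, $\xi(z)<0$ if and only if $z\in-\mathrm{int}C$, and $\xi(z)\le0$ if and only if $z\in-C$ (see [2]).

For $\phi:X\times E\to H$, the solution set of the vector Ky Fan inequality (VKFI) is
$$S=\{x\in X:\ \phi(x,y)\notin-\mathrm{int}C,\ \forall y\in X\}.$$
We measure the growth of $\phi$ from above only, by
$$N(R)=\sup\{\xi(\phi(x,0)):\ x\in X,\ \|x\|\le R\}.$$

**Definition 1.1** The function $\phi:X\times E\to H$ is *admissible* if:

(i) $\phi(x,x)\notin-\mathrm{int}C$ for each $x\in X$;

(ii) whenever $x_n\rightharpoonup x$ in $X$, $w_n\to w$ in $E$, and $V$ is a neighborhood of $0$ in $H$, we have $\phi(x_n,x_n+w_n)\in\phi(x,x+w)+V-C$ for large $n$;

(iii) $y\mapsto\phi(x,y)$ is $C$-convex for each $x\in X$.

Condition (ii) replaces the weak semicontinuity of [7]: the test point now moves in parallel with $x$. If $U:X\to E$ is weakly continuous, then
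$$\phi_U(x,y)=(Ux,y-x)\,e$$
is admissible.

**Definition 1.2** The function $\phi$ is *strictly coercive at $x\in X$ for the centre $\hat x\in E$* if some $y\in X$ satisfies $\|y-\hat x\|\le\|x-\hat x\|$ and $\phi(x,y)\in-\mathrm{int}C$. It is *coercive at $x$ for $\hat x$* if it is strictly coercive there, or if some $y\in X$ satisfies $\|y-\hat x\|<\|x-\hat x\|$ and $\phi(x,y)\in-C$.

The two alternatives come from Theorems 2.6 and 2.7 of [7], respectively.

**Definition 1.3** A *growth profile* is a nondecreasing unbounded function $\gamma:[0,\infty)\to[0,\infty)$. We associate with it
$$a(t)=\int_0^t\gamma,\qquad Q(t)=\int_0^t\gamma^2,\qquad h(t)=\frac{a(t)}{\sqrt{Q(t)}},\qquad \delta(R)=\sqrt{R^2-h(R^2)^2}.$$

The functions $a$ obtained in this way are exactly the convex functions $a\ge0$ with $a(0)=0$ and $a(t)/t\to\infty$. The functions $h$ and $\delta$ are used only for large arguments, where the Cauchy–Schwarz inequality gives $0<\delta(R)<R$. For $a(t)=t^{q/2}$ with $q>2$,
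$$Q(t)=\frac{q^2\,t^{q-1}}{4(q-1)},\qquad h(R^2)=\frac{2\sqrt{q-1}}{q}\,R,\qquad \delta(R)=\Big(1-\frac2q\Big)R.\tag{1.1}$$

**Example 1.4** Let $X=E=L^2(0,1)$ and $(Ux)(s)=-sx(s)-(1-s)$. The equation $Ux+\mu x=0$ means $x(s)=(1-s)/(\mu-s)$. This function is not in $E$ for $0\le\mu<1$, and it has norm at most $1$ for $\mu\ge1$. Hence $U$ has no zero, so $S=\emptyset$ for $\phi_U$. Yet for $\|x\|>1$ the point $y=-\|x\|Ux/\|Ux\|$ shows that $\phi_U$ is strictly coercive at $x$ for the centre $0$.

This example is in the spirit of Frasca and Villani [10]. It shows that the word "continuous" in [7, Theorem 3.4] can mean neither norm-to-norm nor weak-to-weak continuous.

**Lemma 1.5** *The following statements are equivalent:*

1) *$P$ is weakly continuous;*

2) *if $x_n\rightharpoonup x$ in $X$ and $y\in X$, then $d(y+x_n-x)\to0$.*

*Proof* 1)$\Rightarrow$2) Put $z_n=y+x_n-x$. Then $z_n-Pz_n\rightharpoonup0$. Since $(z_n-Pz_n,x_n-Pz_n)\le0$, we get $\|z_n-Pz_n\|^2\le(z_n-Pz_n,y-x)\to0$.

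2)$\Rightarrow$1) Let $z_n\rightharpoonup z$, and let $Pz_n\rightharpoonup x$ along a subsequence. For $y\in X$, choose $y_n\in X$ with $y_n-Pz_n\to y-x$. From $(z_n-Pz_n,y_n-Pz_n)\le0$ we obtain $(z-x,y-x)\le0$. Thus $x=Pz$. ∎

We call $X$ *regular* if these statements hold. Examples are closed subspaces, boundedly compact sets, polyhedra, and coordinate boxes in $\ell^2$ such as $\ell^2_+$. The unit ball of $\ell^2$ is not regular.

The next lemma records an elementary cut-off map. It will replace the radial retraction, which is not weakly continuous.

**Lemma 1.6** *Let $E_0$ be a separable Hilbert space and $\kappa>0$. There is a weakly continuous map $\pi:E_0\to E_0$ with $\pi z=z$ for $\|z\|^2\le\kappa$ and*
$$\|\pi z\|^2=\min\{\kappa,\|z\|^2\},\qquad (z,\pi z)\ge\|\pi z\|^2,\qquad\forall z\in E_0.$$

*Proof* In an orthonormal basis put $\tau_n=\sum_{k\le n}z_k^2$, $\tau_0=0$, and
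$$(\pi z)_n=\operatorname{sgn}(z_n)\big(\min\{\kappa,\tau_n\}-\min\{\kappa,\tau_{n-1}\}\big)^{1/2}.$$
This number lies between $0$ and $z_n$, and the stated relations follow. It is a continuous function of $z_1,\dots,z_n$. Since $\pi$ is bounded, it is weakly continuous. ∎

**Lemma 1.7** *Let $x,\hat x,v\in E$, $v\ne0$, and $b\ge0$. If $(v,x)\ge-b\|v\|$ and $\|\hat x\|^2<\|x\|^2-b^2$, then some $y\in E$ satisfies $\|y-\hat x\|=\|x-\hat x\|$ and $(v,y-x)<0$.*

*Proof* The point $y=\hat x-\|x-\hat x\|v/\|v\|$ works unless $\hat x=x+\lambda v/\|v\|$ with $\lambda\ge0$. In that case $\|\hat x\|^2\ge\|x\|^2-2\lambda b+\lambda^2\ge\|x\|^2-b^2$, which is excluded. ∎

For a growth profile $\gamma$ and $s>0$, put
$$\chi_s=\max\{1-s\gamma,0\},\qquad \sigma(s)=\int_0^\infty\chi_s^2.$$
The function $\chi_s$ is nonincreasing and takes values in $[0,1]$. Its support is bounded, locally uniformly in $s$. Hence $\sigma$ is continuously differentiable, and
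$$-\frac s2\,\sigma'(s)=s\int_0^\infty\gamma\chi_s=\int_0^\infty\chi_s-\sigma(s).\tag{1.2}$$
As $s\to0$ we have $\sigma(s)\to\infty$, and $\sigma'(s)<0$ for all small $s$. The following inequality is the source of the exact thresholds.

**Lemma 1.8** *Let $x,c\in E$ and $t=\|x\|^2$, with $a(t)>0$. If $(x,x-c)\le h(t)\|x-c\|$ and $\|c\|^2=\sigma(s)$, then*
$$(x-c,c)\le-\frac s2\,\sigma'(s).$$

*Proof* If $(x,x-c)\le0$, then $(x-c,c)=(x,x-c)-\|x-c\|^2\le0$ and we are done. So let $\lambda=(x,x-c)/a(t)>0$. By (1.2) it suffices to prove $(x,c)\le\int_0^\infty\chi_s$.

The hypothesis gives $\|x-c\|^2\ge\lambda^2Q(t)$. Therefore
$$(x,c)=\int_0^t(1-\lambda\gamma),\qquad \|c\|^2=t-2\lambda a(t)+\|x-c\|^2\ge\int_0^t(1-\lambda\gamma)^2.$$
Let $g=\chi_\lambda$ on $[0,t]$ and $g=0$ on $(t,\infty)$. Then $(x,c)\le\int g$ and $\int g^2\le\int\chi_s^2$, the integrals being over $[0,\infty)$. It remains to show $\int g\le\int\chi_s$.

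If $\lambda\ge s$, then $g\le\chi_s$ and this is clear. Suppose $\lambda<s$, so that $g\ge\chi_s$ on $[0,t]$, and put $k=\chi_s(t)$. If $k=0$, then $g\ge\chi_s$ everywhere, which forces $g=\chi_s$ almost everywhere. If $k>0$, note that $\chi_s\ge k$ on $[0,t]$ and $\chi_s\le k$ on $(t,\infty)$. On both intervals, therefore,
$$g^2-\chi_s^2\ge k(g-\chi_s).$$
Integration completes the proof. ∎

We also use the fixed point theorem of Fan and Glicksberg.

**Lemma 1.9** (see [12]) *Let $B$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every set-valued map from $B$ to $B$ with nonempty convex values and closed graph has a fixed point.*

## 2 Solvability of VKFIs and Weak Compactness of the Solution Sets

**Theorem 2.1** *Let $X$ be regular, $\phi:X\times E\to H$ admissible, and $\gamma$ a growth profile. Suppose that:*

(iv) *there is $\rho>0$ such that $\phi$ is coercive at $x$ for $\hat x$ whenever $x\in X$, $\|x\|>\rho$, and $\|\hat x\|<\delta(\|x\|)$;*

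(v) $\displaystyle\liminf_{R\to\infty}N(R)/a(R^2)=0$.

*Then*

1) *$S\neq\emptyset$; and*

2) *$S$ is weakly compact if, in addition, $\phi$ is strictly coercive for the centre $0$ at all $x\in X$ of large norm.*

*Proof* 1) We proceed in six steps.

*Step 1: Two set-valued operators.* Let $f=\xi\circ\phi$. Then $f(x,x)\ge0$, so $N\ge 0$, and $f(x,\cdot)$ is convex. By (ii),
$$\limsup f(x_n,x_n+w_n)\le f(x,x+w)\quad\text{if } x_n\rightharpoonup x,\ w_n\to w.\tag{2.1}$$
In particular, the finite convex function $f(x,\cdot)$ is upper semicontinuous, hence continuous. For $x\in X$ define
$$F(x)=\{v\in E:(v,y-x)\le f(x,y),\ \forall y\in E\},$$
$$A(x)=\{v\in E:(v,y-x)\le f(x,y),\ \forall y\in X\}.$$
Thus $x\in S$ if and only if $0\in A(x)$.

The set $F(x)$ is convex. It is nonempty because it contains the subdifferential of $f(x,\cdot)$ at $x$. By (2.1), the graph of $F$ is weakly sequentially closed. If $x_n\rightharpoonup x$ and $v_n\in F(x_n)$, then $\sup_n(v_n,w)<\infty$ for each $w\in E$. By the uniform boundedness principle, $F$ is therefore bounded on bounded sets.

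We need two properties of $A$.

(A) *If $x_n\rightharpoonup x$ in $X$, $v_n\in A(x_n)$, and $v_n\to0$, then $x\in S$.* Indeed, given $y\in X$, Lemma 1.5 provides $y_n\in X$ with $y_n-x_n\to y-x$. Then (2.1) gives $f(x,y)\ge\lim(v_n,y_n-x_n)=0$.

(B) *If $\mu>0$ and $\mu(c-x)\in A(x)$, then $\phi$ is not coercive at $x$ for $c$.* Indeed, for $y\in X$,
$$f(x,y)\ge\mu(c-x,y-x)\ge\mu\|x-c\|\big(\|x-c\|-\|y-c\|\big),$$
which excludes both alternatives of Definition 1.2.

*Step 2: Good pairs.* Let $D_1=\{0\}$. Let $D_{k+1}$ be the rational linear span of $D_k$, of $P(D_k)$, and of one element of $F(Pz)$ for each $z\in D_k$. The closure $E_0$ of $\bigcup_kD_k$ is a separable subspace with $P(E_0)\subset E_0$. Each $x\in X\cap E_0$ is a limit of points $Pz$ with $z\in\bigcup_kD_k$. So the boundedness and closedness of $F$ give $F(x)\cap E_0\neq\emptyset$.

Fix $R>0$ with $N(R)<\infty$. Put $B=\{z\in E_0:\|z\|\le R\}$ and $K=X\cap B$, and let $M$ be a bound for $F$ on $K$. For $\mu>0$ and $\kappa>0$, call the pair $(\mu,\kappa)$ *good* if, for every weakly continuous $c:K\to E_0$ with $\|c(\cdot)\|^2\le\kappa$, there is $x\in K$ such that
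$$\mu(c(x)-x)\in A(x).$$
We claim that
$$(\mu,\kappa)\text{ is good if }\sqrt\kappa+M/\mu\le R.\tag{2.2}$$
Since $P0=0$, we have $P(B)\subset K$. Hence
$$z\mapsto c(Pz)-\mu^{-1}\big(F(Pz)\cap E_0\big)$$
maps points of $B$ to nonempty convex subsets of $B$. In the weak topology $B$ is compact and metrizable, and the graph of this map is closed because $P$ is weakly continuous. Let $z$ be a fixed point, given by Lemma 1.9, and let $x=Pz$. Then $\mu(c(x)-x)=v+\mu(z-x)$ for some $v\in F(x)$. This vector lies in $A(x)$, since $(z-x,y-x)\le0$ for $y\in X$.

*Step 3: Lowering $\mu$.* Let $(\mu,\kappa)$ be good. Suppose that $W\ge0$ satisfies
$$(x-\hat c,\hat c)\le W\quad\text{whenever } x\in K,\ \|\hat c\|^2=\kappa,\ \mu(\hat c-x)\in A(x).\tag{2.3}$$
We claim that $(\bar\mu,\bar\kappa)$ is good whenever
$$0<\bar\mu<\mu,\qquad 0<\bar\kappa<\kappa-2W(\mu/\bar\mu-1).\tag{2.4}$$

Let $c:K\to E_0$ be weakly continuous with $\|c(\cdot)\|^2\le\bar\kappa$. Put $\tau=\mu/\bar\mu-1$ and
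$$z(x)=\frac{c(x)+\tau x}{1+\tau}.$$
Apply the goodness of $(\mu,\kappa)$ to $\pi\circ z$, with $\pi$ as in Lemma 1.6. We obtain $x\in K$ such that $\hat c=\pi z(x)$ satisfies $\mu(\hat c-x)\in A(x)$. If $\|z(x)\|^2>\kappa$, then $\|\hat c\|^2=\kappa$ and
$$(1+\tau)\kappa\le(c(x)+\tau x,\hat c)\le\frac{\bar\kappa+\kappa}{2}+\tau(\kappa+W).$$
This gives $\kappa\le\bar\kappa+2\tau W$, contrary to (2.4). Hence $\hat c=z(x)$, and $\bar\mu(c(x)-x)=\mu(\hat c-x)\in A(x)$, as required.

*Step 4: The bound given by growth.* If $x\in K$ and $\mu(\hat c-x)\in A(x)$, then the test point $y=0$ gives $\mu(x-\hat c,x)\le N(R)$. Since $(x-\hat c,\hat c)\le(x-\hat c,x)$, condition (2.3) always holds with $W=N(R)/\mu$. It follows that
$$(\bar\mu,\bar\kappa)\text{ is good if }\bar\kappa+2N(R)/\bar\mu<R^2.\tag{2.5}$$
To see this, choose $\kappa$ strictly between the two sides of the inequality. Then choose $\mu>\bar\mu$ so large that (2.2) applies, and use Step 3.

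*Step 5: The bound given by coercivity.* Enlarge $\rho$ so that $a(r^2)>0$ and $\delta(r)>0$ for $r\ge\rho$. Fix $s_0>0$ such that $\sigma>\rho^2$ and $\sigma'<0$ on $(0,s_0]$. Neither $\rho$ nor $s_0$ depends on $R$. We claim that, for $0<s\le s_0$ and every $\mu>0$, condition (2.3) holds with
$$\kappa=\sigma(s),\qquad W=-s\sigma'(s)/2.\tag{2.6}$$

Let $x$ and $\hat c$ be as in (2.3). If $\|x\|\le\rho$, then $\|x\|\le\|\hat c\|$, so $(x-\hat c,\hat c)\le0$. Let $\|x\|>\rho$. By Lemma 1.8 it is enough to show
$$(x,x-\hat c)\le h(\|x\|^2)\,\|x-\hat c\|.$$
If this fails, then $\nu=(x,x-\hat c)/\|x-\hat c\|^2$ is defined and positive. The point $\hat x=x+\nu(\hat c-x)$ then satisfies
$$\|\hat x\|^2=\|x\|^2-\frac{(x,x-\hat c)^2}{\|x-\hat c\|^2}<\delta(\|x\|)^2,\qquad \frac\mu\nu(\hat x-x)\in A(x).$$
By (B), this contradicts (iv).

*Step 6: Conclusion.* Let $\varepsilon>0$. By (v), choose $R$ with $2N(R)<\varepsilon a(R^2)$ and $\gamma(R^2)>1/s_0$. Put $s_1=1/\gamma(R^2)$. The function $\chi_{s_1}$ equals $1-s_1\gamma$ on $[0,R^2]$ and vanishes beyond $R^2$. Hence
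$$R^2-\sigma(s_1)=\int_0^{R^2}(1-\chi_{s_1}^2)\ge\int_0^{R^2}(1-\chi_{s_1})=s_1a(R^2)>\frac{2N(R)}{\varepsilon/s_1}.$$
By (2.5), the pair $(\varepsilon/s_1,\sigma(s_1))$ is good.

Choose $\vartheta\in(0,1)$ with $(s_1/s_0)^\vartheta\le2s_1/s_0$, and put $\mu(s)=(\varepsilon/s_1)(s_1/s)^\vartheta$. On $[s_1,s_0]$ the derivative $\sigma'$ is negative and uniformly continuous. So there is $\eta>0$ such that, for $s,\bar s$ in this interval with $0<\bar s-s<\eta$,
$$-s\sigma'(s)\Big(\frac{\mu(s)}{\mu(\bar s)}-1\Big)\le-\vartheta\sigma'(s)(\bar s-s)<\sigma(s)-\sigma(\bar s).$$
The first inequality uses $(\bar s/s)^\vartheta-1\le\vartheta(\bar s-s)/s$. By Step 3 and (2.6), goodness passes from $(\mu(s),\sigma(s))$ to $(\mu(\bar s),\sigma(\bar s))$. After finitely many steps we find that $(\mu(s_0),\sigma(s_0))$ is good.

Taking $c\equiv0$, we obtain $x_\varepsilon\in X$ and $\mu_\varepsilon=\mu(s_0)\in(0,2\varepsilon/s_0]$ with $-\mu_\varepsilon x_\varepsilon\in A(x_\varepsilon)$. By (B) and (iv), $\|x_\varepsilon\|\le\rho$. Let $\varepsilon\to0$ along a sequence for which $x_\varepsilon$ converges weakly. By (A), the limit belongs to $S$.

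2) The additional assumption makes $S$ bounded. By (A), $S$ is weakly sequentially closed. It is therefore weakly compact by the Eberlein–Šmulian theorem. ∎

Below quadratic growth, the original conditions of [7] are enough.

**Theorem 2.2** *Let $X$ be regular, $\phi$ admissible, and $\hat x\in E$. Suppose that $\phi$ is coercive for $\hat x$ at all $x\in X$ of large norm, and that $\liminf_{R\to\infty}N(R)/R^2=0$. Then $S\ne\emptyset$. If the coercivity is strict, then $S$ is weakly compact.*

*Proof* Steps 1–4 use neither (iv) nor (v). Repeat them with $D_1=\{\hat x\}$. For each $\mu>0$, (2.5) shows that $(\mu,\|\hat x\|^2+1)$ is good for a suitable $R$. Hence $\mu(\hat x-x_\mu)\in A(x_\mu)$ for some $x_\mu\in X$. These points are bounded by (B), and (A) gives a solution as $\mu\to0$. Weak compactness follows as before. ∎

**Remark 2.3** Good pairs are modelled on the stably solvable maps of Furi, Martelli, and Vignoli [13], with weakly continuous perturbations in place of compact ones. Step 3 needs a bound only for the component of $x-\hat c$ along $\hat c$. This is what allows the argument to reach the exact threshold.

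## 3 Sharpness of the Conditions

In Example 1.4 we have $N(R)=O(R^2)$, so Theorem 2.2 is sharp. For Theorem 2.1 we use a shift, as in Kakutani's fixed-point-free map [14], but with weights that depend on the norm accumulated so far.

**Theorem 3.1** *For every growth profile $\gamma$ there are a constant $k>0$ and a map $U:\ell^2\to\ell^2$ without zeros, both weakly continuous and norm continuous, such that*
$$\|Ux\|^2=Q(\|x\|^2)+k,\qquad (Ux,x)\ge-a(\|x\|^2)\tag{3.1}$$
*for all $x$ of large norm. On $X=E=\ell^2$, the admissible function $\phi_U$ satisfies* (iv) *with strict coercivity, and $N(R)\le a(R^2)$ for large $R$, but $S=\emptyset$.*

*Proof* Since $\gamma$ is unbounded, we can choose $T_1$ such that $m=\gamma(T_1)$ satisfies $0<Q(T_1)<m\,a(T_1)$. Put $T_0=T_1-Q(T_1)/m^2$, which lies in $(0,T_1)$. Choose $\varepsilon\in(0,m)$ with
$$\varepsilon(T_0+\tfrac12)+Q(T_1)/m\le a(T_1).$$
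Let $\beta=\varepsilon$ on $[0,T_0)$, $\beta=m$ on $[T_0,T_1)$, and $\beta=\gamma$ on $[T_1,\infty)$. Then $\beta$ is positive and nondecreasing, and for $t\ge T_1$,
$$\frac\varepsilon2+\int_0^t\beta\le a(t),\qquad\int_0^t\beta^2=Q(t)+\varepsilon^2T_0.\tag{3.2}$$

For $x=(x_1,x_2,\dots)$ put $\tau_0=0$ and $\tau_n=\sum_{j\le n}x_j^2$. Define
$$Ux=-(g_0,g_1,g_2,\dots),\qquad g_0=\varepsilon,\qquad g_n=\Big(\int_{\tau_{n-1}}^{\tau_n}\beta^2\Big)^{1/2}\quad(n\ge1).$$
Then $Ux\neq0$ and $\|Ux\|^2=\varepsilon^2+\int_0^{\|x\|^2}\beta^2$. Each coordinate of $Ux$ is a continuous function of finitely many coordinates of $x$, and $U$ is bounded on bounded sets. So $U$ is weakly continuous. Since $\|Ux\|$ is continuous in norm, $U$ is also norm continuous.

For $n\ge0$ we have
$$2g_nx_{n+1}\le\frac{g_n^2}{\beta(\tau_n)}+\beta(\tau_n)x_{n+1}^2.$$
The first term on the right equals $\varepsilon$ for $n=0$. For $n\ge1$ it is at most $\int_{\tau_{n-1}}^{\tau_n}\beta$, because $\beta$ is nondecreasing. For the same reason the second term is at most $\int_{\tau_n}^{\tau_{n+1}}\beta$. Summing over $n$ gives
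$$-(Ux,x)\le\frac\varepsilon2+\int_0^{\|x\|^2}\beta,\qquad\forall x\in\ell^2.$$
Together with (3.2), this proves (3.1) and the bound on $N$.

By (3.1), $(Ux,x)\ge-h(\|x\|^2)\|Ux\|$ for large $\|x\|$. Lemma 1.7 now gives (iv) with strict coercivity. Finally, a solution on the whole space would be a zero of $U$, so $S=\emptyset$. ∎

In particular, the factor $1-2/q$ in (1.1) cannot be lowered for growth $o(R^q)$: apply Theorem 3.1 with a slightly smaller exponent.

**Theorem 3.2** *If $X$ is not regular, then there is a weakly continuous $U:X\to E$, with $Ux-x$ bounded, such that $S=\emptyset$ for $\phi_U$. This admissible function satisfies* (iv) *and* (v) *for every growth profile.*

*Proof* By Lemma 1.5 there are $p,y_0\in X$ and $u_n\rightharpoonup0$ such that $p+u_n\in X$ and $d(y_0+u_n)\not\to0$. We first replace this sequence by a path with similar properties.

For $x\in X$, the set of $s\in[0,1]$ with $d(x+su_n)\to0$ is an interval $[0,\alpha(x)]$, because $d$ is convex and Lipschitz. Let $\alpha_*=\inf_X\alpha<1$ and $b=1/(2-\alpha_*)$. Then $\alpha_*<b<1$, so some $y\in X$ has $\alpha(y)<b$. Passing to a subsequence, we may assume $d(y+bu_n)\ge2\eta>0$ for all $n$.

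Let $f_n$ be a subgradient of $d$ at $y+bu_n$. Then $\|f_n\|\le1$ and
$$d(y+v)\ge2\eta+(f_n,v-bu_n),\qquad\forall v\in E.\tag{3.3}$$
Taking $v=0$ shows that $(f_n,u_n)>0$. We may assume that $f_n\rightharpoonup f_\infty$ and $|(f_\infty,u_n)|<\eta$ for all $n$. For fixed $n$ and $j\to\infty$,
$$(f_n,u_j)\to0,\qquad(f_j,u_n)\to(f_\infty,u_n),\qquad d(p+u_n+\alpha_*u_j)\to0.$$
So a further subsequence satisfies
$$|(f_n,u_{n+1})|\le\eta,\qquad|(f_{n+1},u_n)|\le\eta,\qquad d(p+u_n+\alpha_*u_{n+1})\le1/n.$$

Let $u:[1,\infty)\to E$ be the polygonal path with $u(n)=u_n$ and $u(n+\frac12)=u_n+\alpha_*u_{n+1}$. It is bounded. As $t\to\infty$ we have $u(t)\rightharpoonup0$, and $d(p+u(t))\to0$ by convexity. On $[n,n+1]$ we can write $u(t)=s_1u_n+s_2u_{n+1}$ with $s_1,s_2\in[0,1]$, where either $s_1=1$ or $s_2=1-(1-\alpha_*)s_1$. In both cases $\max\{s_1,s_2\}\ge b$. Applying (3.3) with index $n$ or $n+1$, we get $d(y+u(t))\ge\eta$.

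Put $z_t=y+u(t)$ and $x_t=Pz_t$. As $t\to\infty$,
$$\eta^2\le\|z_t-x_t\|^2\le\big(z_t-x_t,\ z_t-P(p+u(t))\big)=(y-x_t,y-p)+o(1).$$
Thus the affine function $l(x)=2\eta^{-2}(y-x,y-p)$ satisfies $l(x_t)\ge1$ for all $t$ beyond some $t_0\ge1$. Define
$$w(x)=\begin{cases}u\Big(t_0+\dfrac1{1-l(x)}\Big),&l(x)<1,\\[2mm] 0,&l(x)\ge1,\end{cases}\qquad Ux=x-y-w(x).$$
The map $w$ is bounded and weakly continuous. A solution $x$ would satisfy $x=P(y+w(x))$. If $l(x)<1$, then $x=x_t$ for some $t>t_0$, so $l(x)\ge1$. If $l(x)\ge1$, then $x=y$, so $l(x)=0$. Both cases are impossible, and $S=\emptyset$.

Finally, $(Ux,x)>0$ for large $\|x\|$, so $N$ is bounded. For such $x$ and $\|\hat x\|<\|x\|$, the test point $(1-s)x$ with small $s>0$ gives strict coercivity. ∎

**Remark 3.3** In contrast with [7, Theorem 2.6], $C$-convexity cannot be weakened to $C$-quasiconvexity. With $U$ from Theorem 3.1, the function $\phi(x,y)=\arctan\big((Ux,y-x)\big)e$ is $C$-quasiconvex in $y$ and satisfies (i), (ii), (iv), and (v), but it has no solution.

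## 4 Applications to Vector Variational Inequalities and Operator Equations

Let $L(E,H)$ be the space of continuous linear operators from $E$ to $H$, and write $\langle l,w\rangle$ for the value of $l\in L(E,H)$ at $w$.

**Theorem 4.1** *Let $X$ be regular and $q\ge2$. Let $T:X\to L(E,H)$ satisfy $\langle T(x_n),w\rangle\to\langle T(x),w\rangle$ whenever $x_n\rightharpoonup x$ and $w\in E$. Suppose that:*

(a) *for each $x\in X$ of large norm and each $\hat x\in E$ with $\|\hat x\|\le(1-2/q)\|x\|$, some $y\in X$ satisfies $\|y-\hat x\|\le\|x-\hat x\|$ and $\langle T(x),y-x\rangle\in-\mathrm{int}C$;*

(b) *$\langle T(x),x\rangle+\omega(\|x\|)e\in C$ for all $x\in X$, where $\omega$ is nondecreasing and $\omega(R)=o(R^q)$.*

*Then the set $\{x\in X:\langle T(x),y-x\rangle\notin-\mathrm{int}C,\ \forall y\in X\}$ is nonempty and weakly compact.*

*Proof* Let $\phi(x,y)=\langle T(x),y-x\rangle$. If $x_n\rightharpoonup x$, the operators $T(x_n)$ are equicontinuous by the Banach–Steinhaus theorem. This gives (ii), and (i) and (iii) are clear. By (b), $N\le\omega$. Apply Theorem 2.1 and (1.1) if $q>2$, and Theorem 2.2 if $q=2$. ∎

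On the whole space, the moving centre amounts to a condition on angles.

**Theorem 4.2** *Let $U:E\to E$ be weakly continuous and $\gamma$ a growth profile. Suppose that $(Ux,x)\ge-h(\|x\|^2)\|Ux\|$ for large $\|x\|$, and that*
$$\liminf_{R\to\infty}\frac{1}{a(R^2)}\sup_{\|x\|\le R}(-Ux,x)=0.$$
*Then $U$ has a zero.*

*Proof* Suppose not. By Lemma 1.7, $\phi_U$ satisfies (iv) on $X=E$. Theorem 2.1 gives a solution, which is a zero of $U$, a contradiction. ∎

**Corollary 4.3** *Let $U:E\to E$ be weakly continuous.*

1) *Let $0<\theta<\pi/2$. If $(Ux,x)\ge-\cos\theta\,\|Ux\|\|x\|$ for large $\|x\|$, and*
$$\|Ux\|=o(\|x\|^p),\qquad p=\frac{1+\sin\theta}{1-\sin\theta},$$
*then $U$ has a zero.*

2) *Let $b>0$. If $(Ux,x)\ge-b\|Ux\|$ for large $\|x\|$, and $\|Ux\|=o\big(\exp(2\|x\|^2/b^2)\big)$, then $U$ has a zero.*

3) *Let $q>2$. If $(Ux,x)\ge-\|x\|^q$ for large $\|x\|$, and*
$$\liminf_{\|x\|\to\infty}\frac{\|Ux\|}{\|x\|^{q-1}}>\frac{q}{2\sqrt{q-1}},$$
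*then $U$ is surjective.*

*For $E=\ell^2$, statements* 1) *and* 2) *are false with $O$ in place of $o$, and* 3) *is false with $\ge$ in place of $>$ in the displayed inequality.*

*Proof* Recall that $U$ is bounded on bounded sets.

1) Take $q=p+1=2/(1-\sin\theta)$ in (1.1), so that $h(R^2)=R\cos\theta$. Theorem 4.2 gives the zero, and Theorem 3.1 gives the counterexample.

2) Put $\omega=\exp(2t/b^2)$ and $\omega_0=\exp 2$. For $\gamma(t)=\max\{\omega,\omega_0\}$ and $t\ge b^2$,
$$a(t)=\frac{b^2}2(\omega+\omega_0),\qquad h(t)^2=b^2\,\frac{(\omega+\omega_0)^2}{\omega^2+3\omega_0^2}\ge b^2.$$
Since $(-Ux,x)\le b\|Ux\|$ for large $\|x\|$, Theorem 4.2 applies. For the counterexample, use Theorem 3.1 with $\gamma(t)=\omega$. Then $Q(t)=b^2(\omega^2-1)/4$ and $h(t)^2=b^2(\omega-1)/(\omega+1)<b^2$.

3) For each $z\in E$,
$$\limsup_{\|x\|\to\infty}\frac{-(Ux-z,x)}{\|Ux-z\|\,\|x\|}<\frac{2\sqrt{q-1}}q.$$
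This inequality persists when $q$ on the right is replaced by a slightly larger $\bar q$. Apply Theorem 4.2 to $U-z$ with $a(t)=t^{\bar q/2}$. The counterexample is given by (3.1) with $a(t)=t^{q/2}$. ∎

**Remark 4.4** If $(Ux,x)\ge0$ for large $\|x\|$, the hypotheses of Theorem 4.2 hold for every $\gamma$. Thus it contains the Hilbert space form of the existence theorem for coercive weakly continuous operators [8, 9]. Accordingly, the exponent $p$ tends to infinity as $\theta\to\pi/2$. In finite dimensions, by [7, Theorem 3.4], statements 1) and 2) need no growth restriction and the constant in 3) can be replaced by $1$. The thresholds are therefore an infinite dimensional effect.

**Remark 4.5** Lemmas 1.6 and 1.8 depend on the inner product. We have not determined the critical growth in other reflexive Banach spaces.
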